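\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[ruled,vlined,noend]{algorithm2e}
\title{Exponential Lower Bounds for the Newton Algorithm\\ for Discrete Conformal Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\cE}{{\cal E}}
\newcommand{\pg}{\tilde{g}}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\begin{document}
\maketitle

\section{Iteration count of the Newton method with energy-free line search}

Algorithm~\ref{alg} is the method of \cite{Campen} for computing a discretely conformal metric with prescribed angles, in the form proved convergent by Zorin \cite{Zorin}. We show that it is not a polynomial-time algorithm. On a fixed triangulation, the number of iterations can be exponential in the bit length of the input (Theorem~\ref{th:bits}). On Delaunay meshes whose angles are bounded below by an absolute constant, it can be exponential in the number of vertices (Theorem~\ref{th:shape}).

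\begin{algorithm}[h!]
\DontPrintSemicolon
$u\gets 0$\;
\While{$\|g(u)\|>\mathrm{tol}$}{
 $d\gets -H(u)^{-1}g(u)$\tcp*{write $\pg(t)=d^Tg(u+td)$}
 \eIf{$\frac12\left(\pg(\frac12)+\pg(1)\right)\le\alpha\,\pg(0)$}
 {$t\gets1$\;}
 {$t\gets$ the largest of $\frac12,\frac14,\frac18,\dots$ with $\pg(t)\le0$\;}
 $u\gets u+td$\;
}
\caption{Energy-free Newton method for gradient $g$ and Hessian $H$\label{alg}}
\end{algorithm}

Here $\alpha>0$, and arithmetic is exact. The simpler line search in the preprint version of \cite{Campen} takes the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\pg(t)\le0$. We call both searches \emph{energy-free}. As $\pg$ is increasing and $\pg(0)<0$,
\begin{equation}\label{eq:rule}
\text{both return } t=2^{-j}\le\tfrac14 \text{ whenever } \pg(t)<0<\pg(2t).
\end{equation}
The \emph{Armijo search} \cite[Sec.~9.2]{Boyd} for an energy $\cE$ takes the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\cE(u+td)\le\cE(u)+\alpha t\pg(0)$. For this search we assume $0<\alpha\le\frac14$.

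We need the following facts about the conformal energy \cite{GLSW,Springborn}; see also \cite[Secs.~3--4]{Campen}. The data are a triangulation of a closed connected oriented surface, positive edge lengths $\ell_{ij}$, and positive target angles $\hT_i$ whose sum is $\pi$ times the number of triangles. A vector $u$ scales the lengths to
\[
|ij|=\ell_{ij}\,e^{(u_i+u_j)/2}.
\]
A \emph{flip} replaces the common edge $ij$ of triangles $ijk$ and $ijm$ by an edge $km$ with $\ell_{km}=(\ell_{ik}\ell_{jm}+\ell_{im}\ell_{jk})/\ell_{ij}$. Flips commute with scaling. The data define a convex $C^2$ function $\cE(u)$, which is unchanged by flips; the lengths $\ell$ need not satisfy the triangle inequalities. Suppose that after some flips the scaled lengths satisfy the strict triangle inequalities and are \emph{Delaunay}: the two angles $\beta_{ij},\beta_{ij}'$ opposite each edge have sum at most $\pi$. Then the gradient and Hessian of $\cE$ at $u$ are given by
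\begin{equation}\label{eq:gH}
g_i=\hT_i-\Theta_i,\qquad
\xi^TH\xi=\sum_{ij}\tfrac12(\cot\beta_{ij}+\cot\beta_{ij}')(\xi_i-\xi_j)^2,
\end{equation}
where $\Theta_i$ is the angle sum at $i$ in that triangulation. We fix $u=0$ at one vertex, which makes $H$ positive definite. Starting the algorithm from a point $u^{(0)}$ is the same as starting it from $0$ on the scaled Delaunay mesh at $u^{(0)}$.

The bound of \cite{Zorin} on the damped phase depends on the extreme eigenvalues and the Lipschitz constant of $H$ on a sublevel set. These are obtained by compactness, so their dependence on the mesh is left open. Later global rates for Newton's method with line search \cite{Shea,Hanzely} involve constants of the same kind. Mascarenhas \cite{Mascarenhas} and Jarre and Toint \cite{Jarre} constructed functions on which the method fails, and \cite[Sec.~6]{KSJ} gives one on which it is slow. The idea of keeping the iterates near a cycle comes from such constructions. There the function is designed for the purpose, while here only the mesh and the target angles can be chosen. We know of no published lower bound for $\cE$, which is minimized by Newton's method with good practical results in \cite{Campen,Gillespie}. For the related problem of circle packing, a polynomial bound for a different second-order method is proved in \cite{Dong}.

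Below, an input has \emph{$B$-bit data} if all $\ell_{ij}$ and $\hT_i/\pi$ are rational numbers of at most $B$ bits.

\begin{thm}\label{th:bits}
Every closed connected oriented surface has a simplicial triangulation, with $23$ vertices in the case of the sphere, with the following property. For each sufficiently large power of two $N$, there are Delaunay edge lengths and target angles $\hT_i\ge3$, forming $O(\log N)$-bit data, such that each of the first $\lfloor N/100\rfloor$ Newton iterations from $u=0$ has
\[
t=1/N\qquad\text{and}\qquad\|g\|_\infty>1/5.
\]
This holds for both energy-free searches and for the Armijo search.
\end{thm}

\begin{proof}
There are four steps.
\begin{enumerate}
\item We build a mesh with three very short edges.
\item We compute the gradient and the Newton direction. The difference of $u$ across each short edge evolves by an explicit map of one variable.
\item This map permutes three intervals cyclically. With one edge in each interval, some edge blocks the line search at every iteration.
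\item We round the data.
\end{enumerate}
The construction is a little more general than needed here, so that it also serves for Theorem~\ref{th:shape}. Put
\[
\tau=N^{-1},\qquad \sigma=N^{-3},\qquad \eps=N^{-K},\qquad
\gamma=\frac{2\pi}{27},\qquad s=\frac{4\gamma^2\tau^2\eps}{\sigma}.
\]
The letter $P$ denotes a power of $N$ whose exponent does not depend on $K$ and may change between occurrences. We fix the integer $K$ so large that $P\eps^{1/10}\to0$ for each of the finitely many occurrences. All limits are for $N\to\infty$.

\paragraph{The mesh.}
We use two operations, both of which keep a triangulation simplicial.

Let $al_0r_0$ be a unit equilateral triangle, and let $1=R_0\ge R_1\ge\dots\ge R_k>0$. To insert a \emph{funnel} with these radii, replace $al_ir_i$, for $i=0,\dots,k-1$ in turn, by the five triangles
\[
al_il_{i+1},\quad ar_ir_{i+1},\quad l_ir_ir_{i+1},\quad l_il_{i+1}r_{i+1},\quad al_{i+1}r_{i+1}.
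\]
The sides of the last triangle have length $R_{i+1}$, and the other three new edges have length $R_i$. We call $al_kr_k$ the \emph{bottom} of the funnel.

Next, consider a fan of consecutive triangles at a vertex $a$, bounded by edges $ap$ and $aq$. To \emph{split off} the fan, replace $a$ in these triangles by a new vertex $z$, keeping their side lengths, and fill the gap with triangles $azp$ and $azq$. We call these two triangles \emph{needles}, with apexes $p$ and $q$. Only the length $\ell_{az}$ has to be chosen.

Start with a simplicial triangulation with unit edges that has three pairwise nonadjacent vertices of degree four. A barycentric subdivision has such vertices; for the sphere, take the hexagonal bipyramid. We perform the same construction at each of the three vertices. Denote the vertex by $a$ and its neighbors, in cyclic order, by $c_1,\dots,c_4$.

\begin{itemize}
\item Insert funnels in $ac_4c_1$, $ac_2c_3$ and $ac_4c_3$, called the $x$-, $x'$- and $b$-funnel. In the $b$-funnel, $l_0=c_4$ and $r_0=c_3$. This gives a mesh $T_0$.
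\item Split off the fans of $a$ in the first two funnels to new vertices $x$ and $x'$, with $\ell_{ax}=\ell_{ax'}=\sigma$. This gives $T_1$. With $l_i,r_i$ referring to the $b$-funnel, the neighbors of $a$ are now
\[
c_1,\ c_2,\ x',\ r_0,\dots,r_k,\ l_k,\dots,l_0,\ x.
\]
\item Let $r=r_{i_0}$ be the vertex of the $b$-funnel with $R_{i_0}=\sigma$. Split off the fan $r,\dots,r_k,l_k,\dots,l_0,x$ to a new vertex $b$, with $\ell_{ab}=\eps$. Then change $\ell_{bx}$ from $\sigma$ to $\sigma-\eps$. This gives $T_2$.
\end{itemize}
We assume that $T_2$ has at most $N$ vertices and that $R_{i+1}/R_i\ge\sigma$ in all funnels. We also assume that the radius $\sigma$ occurs exactly once in the $b$-funnel, and is either last or followed by $\sigma/2$. For the present theorem, take $k=0$ in the $x$- and $x'$-funnels, and $k=1$, $R_1=\sigma$ in the $b$-funnel. The sphere then has $8+3\cdot5=23$ vertices.

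Every triangle of $T_1$ is isosceles, with ratio of base to leg in $[\sigma,1]$. Its angles therefore lie in $[\sigma,\frac\pi2-\frac\sigma2]$. Let $\Theta^1$ and $H_1$ be the angle sums and the cotangent matrix of $T_1$. All edge weights of $H_1$ lie in $[1/P,P]$, and the graph is connected, so $H_1$ and $H_1^{-1}$ are $O(P)$.

Let $\Omega$ be the total angle at $a$, in $T_1$, of the fan split off to $b$. The target angles on $T_2$ are
\begin{equation}\label{eq:target}
\hT_b=\Omega+\tfrac{3\pi}2+\gamma,\qquad
\hT_a=\Theta_a^1+2\pi-\hT_b,\qquad
\hT_i=\Theta_i^1\ \text{ otherwise}.
\end{equation}
They have the correct sum, because a split adds two triangles. Each is at least $\pi$: every vertex of $T_1$ has three corners of size at least $\pi/3$, and $a$ has three such corners outside the fan of $b$.

\paragraph{Gradient and Newton direction.}
Write $u=(U,v_1,v_2,v_3)$, where $U$ is the restriction of $u$ to the vertices of $T_1$, and $v_j=u_b-u_a$ for the $j$-th pair $a,b$. In these coordinates $g_{v_j}=g_b$, and $g_U$ is obtained from $g$ by adding each $g_b$ to the corresponding $g_a$. Put
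\[
v_j=sy_j,\qquad
G(y)=\begin{cases}1,&y>0,\\-7/2,&y<0.\end{cases}
\]
Fix any $\eta>0$. We claim that, uniformly in the region
\begin{equation}\label{eq:region}
\|U\|_\infty\le\eps^{2/5},\qquad \eta\le|y_j|\le10\quad(j=1,2,3),
\end{equation}
the gradient and the Newton direction satisfy
\begin{align}
g_U&=H_1U+O(P\eps^{4/5}),& g_{v_j}&=\gamma G(y_j)+o(1),\label{eq:grad}\\
d_U&=-U+O(P\eps^{4/5}),& \frac{\tau}{s}\,d_{v_j}&=-G(y_j)\sqrt{|y_j|}+o(1).\label{eq:dir}
\end{align}

We first identify the Delaunay triangulation, dropping the index $j$. At a pair with $y>0$, keep $T_2$. At a pair with $y<0$, flip $ax$, $ac_1$ and $ac_2$ in this order. The new edges have lengths
\[
\ell_{bc_1}=1,\qquad \ell_{bc_2}=1+\eps,\qquad \ell_{bx'}=\sigma+\eps+\sigma\eps.
\]
Combinatorially, the result is the split of $T_1$ in which the fan of $b$ continues through $c_1,c_2$ to $x'$. In either case $ab$ lies in two needles. One has apex $r$. The other has apex $x$ if $y>0$, and apex $x'$ if $y<0$.

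Call a triangle \emph{regular} if it contains no edge $ab$. Identifying $b$ with $a$ matches the regular triangles with the triangles of $T_1$. Their scaled side lengths agree with those of $T_1$ scaled by $U$, up to factors $1+O(P\eps)$. Near a triangle of $T_1$, the angles have first and second derivatives $O(P)$ with respect to the logarithms of the lengths. The angles of regular triangles thus differ from those of $T_1$ by $O(P\eps^{2/5})$, and are acute.

In a needle $abc$ we have $\ell_{ac}=\sigma$ and
\[
\frac{|ac|-|bc|}{|ab|}=e^{(u_c-u_a)/2}\,\frac{\sigma e^{-v/2}-\ell_{bc}}{\eps}.
\]
The law of cosines gives this value for $\cos\angle a$, up to $O(\eps/\sigma)$. Since $\sigma v/(2\eps)=2\gamma^2\tau^2y$,
\begin{equation}\label{eq:cos}
\cos\angle a=-2\gamma^2\tau^2y+O(P\eps^{2/5})+
\begin{cases}0,&c=r,\\1,&c=x,\\-1-\sigma,&c=x'.\end{cases}
\end{equation}
As $\sigma=o(\tau^2)$, the value lies in $(-1,1)$ in each case, so the triangle inequalities hold. The needle $abr$ has base angles $\frac\pi2+o(1)$ and apex angle $(1+o(1))\eps/\sigma$. The other needle has angles
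\begin{equation}\label{eq:angles}
(1+o(1))\beta,\qquad \pi-(1+o(1))\beta,\qquad (1+o(1))\beta\eps/\sigma,
\end{equation}
where $\beta=2\gamma\tau\sqrt{|y|}$. The last of these is at the apex. The obtuse one is at $b$ if $y>0$, and at $a$ if $y<0$.

The edge opposite this obtuse angle is $ax$ or $bx'$. Its other opposite angle, at $c_1$ or $c_2$, is $(1+o(1))\sigma=o(\beta)$, so this edge is Delaunay. Each of $ar$ and $br$ faces one angle $\frac\pi2+o(1)$ and one of at most $\arccos\frac14+o(1)$, by the assumption on the $b$-funnel. Every remaining edge faces two acute angles. Hence the triangulation is strictly Delaunay, and \eqref{eq:gH} applies.

The two needles at $ab$ contribute $2\pi+O(P\eps)$ to $\Theta_a+\Theta_b$, and $O(P\eps)$ at their apexes. Taylor expansion of the angle sums of $T_1$ at $U=0$ now gives the formula for $g_U$. Summing the angles at $b$,
\[
\Theta_b=o(1)+\begin{cases}
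\Omega+\frac\pi2+\pi,&y>0,\\[2pt]
\Omega+\frac\pi2+\left(\frac\pi2+\frac\pi3+\frac\pi2\right),&y<0,
\end{cases}
\]
where the three terms in parentheses come from $bxc_1$, $bc_1c_2$ and $bc_2x'$. Since $\gamma-\frac\pi3=-\frac72\gamma$, this proves \eqref{eq:grad}.

By \eqref{eq:angles}, the weight of the $j$-th edge $ab$ is
\[
W_j=(1+o(1))\frac{\sigma}{2\beta\eps}=(1+o(1))\frac{\gamma\tau}{s\sqrt{|y_j|}},
\]
so $W_j^{-1}=O(P\eps)$. All other weights are $O(P)$. On vectors with $\xi_a=\xi_b$, a needle $abc$ contributes $\frac12(\cot\angle a+\cot\angle b)(\xi_a-\xi_c)^2$, and
\[
\cot\angle a+\cot\angle b=\frac{\sin\angle c}{\sin\angle a\,\sin\angle b}=O(P\eps).
\]
With $W=\mathrm{diag}(W_j)$, the Newton system is therefore
\[
\begin{pmatrix}H_1+O(P\eps^{2/5})&O(P)\\O(P)&W+O(P)\end{pmatrix}
\begin{pmatrix}d_U\\d_v\end{pmatrix}
=-\begin{pmatrix}g_U\\g_v\end{pmatrix}.
\]
The first row gives $d_U=-U+O(P\eps^{4/5})+O(P)d_v$. The second then becomes $(W+O(P))d_v=-g_v+o(1)$. Thus $d_v=-W^{-1}(g_v+o(1))=O(P\eps)$, and \eqref{eq:dir} follows.

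\paragraph{A cycle of length three.}
Define
\begin{gather*}
Q=\frac{\tau}{\gamma s}\,U^TH_1U,\qquad F_\theta(y)=y-\theta G(y)\sqrt{|y|},\\
p_\theta(y)=-G(y)\,G(F_\theta(y))\sqrt{|y|},\qquad
e_\theta(y)=\int_0^\theta p_{\theta'}(y)\,d\theta'.
\end{gather*}
Explicitly, $e_\theta(y)=\phi(F_\theta(y))-\phi(y)$ with $\phi(y)=\max(y,-\frac72y)$. We use the intervals
\[
I_0=[3.3,3.35],\quad I_1=[1.45,1.55],\quad I_2=[0.24,0.31],\quad I_3=[-0.26,-0.24].
\]
Direct evaluation gives the following enclosures and bounds.
\[
\begin{array}{c|cc}
 &F_1&F_2\\\hline
I_0&[1.48,\,1.52]&[-0.34,\,-0.31]\\
I_1&[0.245,\,0.306]&[-0.96,\,-0.93]\\
I_2&[-0.25,\,-0.246]&[-0.81,\,-0.73]\\
I_3&[1.47,\,1.53]&[3.18,\,3.32]
\end{array}
\]
\[
\begin{array}{c|rrrrr}
 &p_0\ge&p_1\le&p_2\ge&e_1\le&e_2\ge\\\hline
I_0& &-1.80&6.3& & \\
I_1&-1.25&-1.20&4.2&-1.20&1.73\\
I_2&-0.56&1.95&1.7&0.64&2.34\\
I_3&-6.25&1.79&1.7&0.64&2.34
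\end{array}
\]
In particular, $F_1$ maps $I_0,I_1,I_2,I_3$ into the interiors of $I_1,I_2,I_3,I_1$, respectively.

Call $u$ \emph{trapped} if $2.9\le Q\le3.1$ and $(y_1,y_2,y_3)$ lies, up to order, in $I_1\times I_2\times I_3$ or in $I_0\times I_1\times I_2$. At such a point $U=O(P\eps^{1/2})$, so \eqref{eq:grad} and \eqref{eq:dir} hold, and $\|g\|_\infty\ge\gamma-o(1)>\frac15$. For $0\le\theta\le2$, the point $u+\theta\tau d$ has coordinates
\[
(1-\theta\tau)U+O(\tau P\eps^{4/5}),\qquad F_\theta(y_j)+o(1).
\]
If all $|F_\theta(y_j)|\ge2\eta$, this point lies in \eqref{eq:region}, and we obtain
\begin{equation}\label{eq:slope}
\frac{\tau}{\gamma s}\,\pg(\theta\tau)=-Q+\sum_jp_\theta(y_j)+o(1).
\end{equation}
The tables give $\sum p_1\le2.54$ and $\sum p_2\ge7.6$. Hence $\pg(\tau)<0<\pg(2\tau)$, and the energy-free searches return $\tau$ by \eqref{eq:rule}.

The new $y$ lies, up to order, in $I_1\times I_2\times I_3$. The new value of $Q$ is $(1-\tau)^2Q+o(\tau)$, which lies in $[Q-7\tau,Q]$. By induction:
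\begin{quote}
$(*)$ From a trapped point with $Q=3+o(1)$, each of the next $\lfloor N/100\rfloor$ iterations starts at a trapped point and takes the step $t=\tau$.
\end{quote}

The same holds for the Armijo search when $y$ starts in $I_1\times I_2\times I_3$. Indeed, the left side of \eqref{eq:slope} is monotone in $\theta$ and bounded at $\theta=0$ and $\theta=2$. The excluded values of $\theta$ have measure $O(\eta)$, and $\eta$ is arbitrary. We may therefore integrate:
\[
\frac{\cE(u+\theta\tau d)-\cE(u)}{\gamma s}=-\theta Q+\sum_je_\theta(y_j)+o(1).
\]
For $\theta=2$ the main term is at least $-6.2+6.41>0$. By convexity, all steps $t\ge2\tau$ are rejected. For $\theta=1$ it is at most $-Q+0.08<-\frac14(Q+8.06)$. As $\sum p_0\ge-8.06$ and $\alpha\le\frac14$, the step $\tau$ is accepted.

Now choose any $U$ with $Q=3$, and $y=(1.5,\,0.27,\,-0.25)$. As input, take the scaled Delaunay mesh at this point. It is simplicial, and its combinatorics do not depend on $N$.

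\paragraph{Rounding.}
The estimates above remain valid if the lengths of $T_2$ are multiplied by factors $1+O(\eps^2)$ and the targets are changed by $O(\eps^2)$, keeping their sum. Such a change alters \eqref{eq:cos} by $O(\eps)$ and the angles of regular triangles by $O(P\eps^2)$. Both are within the stated errors. A flip multiplies the largest error in the logarithms of the lengths by at most $3$, and the input is three flips away from $T_2$. It thus suffices to round the input lengths to relative accuracy $\eps^3$ and the numbers $\hT_i/\pi$ to accuracy $\eps^3$, keeping their sum. This gives $O(\log N)$-bit data.
\end{proof}

The meshes of Theorem~\ref{th:bits} contain very thin triangles. One might still expect a bound polynomial in the number of vertices and the reciprocal of the smallest input angle. There is no such bound, because a single iteration can lead from a well-shaped mesh to a trapped point.

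\begin{thm}\label{th:shape}
There are absolute constants $\vartheta,c>0$ with the following property. For every closed connected oriented surface and infinitely many $n$, there is a simplicial, strictly Delaunay mesh with $n$ vertices, together with target angles $\hT_i\ge3$, such that
\begin{enumerate}
\item all triangle angles lie between $\vartheta$ and $94^\circ$, and the input has $O(n)$-bit data;
\item starting from $u=0$, with either energy-free search, the first $2^{cn}$ iterates all satisfy $\|g\|_\infty>1/5$.
\end{enumerate}
\end{thm}

\begin{proof}
We use long funnels in the construction above. They allow $T_2$ to be flipped to a triangulation that is well shaped after a suitable scaling. A fixed point argument then finds a scaling from which the first Newton step is trapped.

Let $\delta$ be a small fixed power of two. Constants in $O(\cdot)$ terms that do not involve $P$ are absolute. We first choose $\delta$ small in terms of these constants, and then take $N$ large.

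\paragraph{Choice of the funnels.}
Let $z$ range over the nine vertices $x,x',b$. In the $z$-funnel, the radii stay equal to $1$ for some number of levels, and are then halved at each level until they reach
\[
R_k=\ell_{az}/\delta.
\]
Without the initial levels, $\hT_z\le CK\log N$ for an absolute constant $C$. Let $t$ be a power of two with $CK\log N\le4/t\le2CK\log N$. Each initial level increases $\hT_z$ by $2\pi/3$ if $z=x,x'$, and by $\pi/3$ if $z=b$. It does not affect the other eight targets $\hT_z$. We can thus choose the numbers of initial levels so that $|\hT_z-4/t|\le3$. Then
\begin{equation}\label{eq:t}
t\to0,\qquad t\hT_z\to4,
\end{equation}
and the number $n$ of vertices lies between two constant multiples of $\log N$. The assumptions on the funnels in the previous proof hold. Every triangle of $T_0$ is equilateral or has sides in the ratio $2:2:1$, so its angles lie between $28.9^\circ$ and $75.6^\circ$.

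\paragraph{The starting triangulation.}
If a needle $azp$ is adjacent to a triangle $zpq$, flipping $zp$ replaces them by the triangle $apq$ and the needle $azq$. The new length satisfies
\begin{equation}\label{eq:slide}
\frac{\ell_{aq}}{\ell_{zq}}=\frac{\ell_{ap}}{\ell_{zp}}+\ell_{az}\frac{\ell_{pq}}{\ell_{zp}\ell_{zq}}.
\end{equation}
In this way, move the apexes of the two needles at $ab$ from $x$ and $r$ to the bottom vertices $l_k$ and $r_k$ of the $b$-funnel. Then move the needles at $ax$ and $ax'$ to the bottom vertices of their funnels. This takes at most $n$ flips in total. The resulting triangulation $T_*$ is $T_0$ with each bottom $al_kr_k$ subdivided into $azl_k$, $azr_k$ and $zl_kr_k$. It is simplicial.

When a needle starts down its funnel, the ratio $\ell_{ap}/\ell_{zp}$ is $1+O(P\eps)$. By \eqref{eq:slide}, passing from level $i$ to level $i+1$ adds $\delta R_k/R_{i+1}$ to this ratio. The halving levels give a geometric series, and the initial levels add at most $n\sigma$. Hence the lengths of $T_*$ are as follows.
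\begin{itemize}
\item An edge $e$ of $T_0$ has its original length times $1+\kappa_e$, with $\sum_e|\kappa_e|=O(\delta)$.
\item For $e=al_k$ and $e=ar_k$ we have $\kappa_e=2\delta+o(1)$.
\item The remaining lengths are $\ell_{zl_k}=\ell_{zr_k}=R_k$ and $\ell_{az}=\delta R_k$.
\end{itemize}

On $T_*$ we use coordinates $u=(Y,w)$, where $Y$ is the restriction of $u$ to the vertices of $T_0$, and $w_z=u_z-u_a$. Let $\|Y\|_E^2=\sum(Y_i-Y_j)^2$, summed over the edges of $T_0$. With $u$ fixed at a vertex of $T_0$, the set
\[
D=\{(Y,w):\ \|Y\|_E\le\sqrt\delta,\ \ w_z=(4+\omega_z)\delta,\ \ |\omega_z|\le0.1\}
\]
is compact and convex.

Let $u\in D$. Identifying each $z$ with its $a$ matches the triangles of $T_*$ other than the eighteen needles with those of $T_0$. Corresponding angles differ by $O(\sqrt\delta)$, and the sum of the squares of all these differences is $O(\delta)$. In the needle $azl_k$, the sides $al_k$, $zl_k$, $az$ are proportional to
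\[
1+2\delta+o(1),\qquad e^{w_z/2},\qquad \delta\,(1+O(\sqrt\delta)),
\]
and the same holds in $azr_k$. The base angles of these needles have cosines $\pm\omega_z/2+O(\sqrt\delta)$. Their apex angles are
\begin{equation}\label{eq:apex}
\delta\sqrt{1-\omega_z^2/4}\;(1+O(\sqrt\delta)).
\end{equation}
So all angles lie between $\vartheta=\delta/2$ and $93.5^\circ$. No edge faces two base angles of needles, so opposite angles sum to less than $170^\circ$. Thus $T_*$ is strictly Delaunay throughout $D$. The weights of all edges other than the $az$ lie between two positive absolute constants.

\paragraph{Aiming the first step.}
For a vector $\xi=(Z,\zeta)$ in the same coordinates, put $\|\xi\|=\|Z\|_E+|\zeta|$. For $u\in D$, the Hessian has the form
\begin{gather*}
\xi^TH\xi'=\sum_zh_z\zeta_z\zeta_z'+A(\xi,\xi'),\qquad
h_z=\frac{1+O(\sqrt\delta)}{\delta\sqrt{1-\omega_z^2/4}},\\
A(\xi,\xi)\ge c_0\|Z\|_E^2,\qquad A(\xi,\xi')=O(\|\xi\|\,\|\xi'\|),
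\end{gather*}
with $c_0>0$ absolute. Here $h_z$ is the weight of $az$, given by \eqref{eq:apex}, and $A$ collects the other edges.

We next show that $g^T(Z,0)=O(\|Z\|_E)$. The vector $(Z,0)$ takes the same value at $a,x,x',b$. On it, both $\hT$ and $\Theta(u)$ act as sums of contributions from triangles and needles. A needle with apex $p$ contributes $\pi Z_a+\angle p\,(Z_p-Z_a)$. At each $a$, the sum for $\Theta(u)$ has six needles, while the sum for $\hT$ has the four needles of $T_1$ and the term $2\pi Z_a$ from \eqref{eq:target}. The multiples of $\pi Z_a$ cancel, and the apex terms are $O(\|Z\|_E)$. Each triangle of $T_0$ occurs once in both sums. The differences between its two sets of angles add up to zero, so they multiply only differences of $Z$ along its edges. By Cauchy--Schwarz their total is $O(\sqrt\delta\,\|Z\|_E)$, which proves the estimate.

Each $z$ has degree three in $T_*$, so $\Theta_z<3\pi$. Together with \eqref{eq:t}, this gives
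\[
t\,g^T\xi=4\sum_z\zeta_z+o(1)\|\xi\|
\]
uniformly on $D$.

Now let $(Z,\zeta)=t\,d(u)$ be the Newton step of size $t$, so that $H(Z,\zeta)=-tg$. Testing this equation against $(Z,0)$ gives $\|Z\|_E=O(|\zeta|)+o(1)$. Testing it against the coordinate vector of $w_z$ then gives $h_z\zeta_z=-4+O(|\zeta|)+o(1)$. As $h_z\ge1/(2\delta)$, we conclude that
\begin{equation}\label{eq:first}
\zeta_z=-4\delta\sqrt{1-\omega_z^2/4}\;(1+O(\sqrt\delta)),\qquad \|Z\|_E=O(\delta).
\end{equation}

Let $u^{(1)}$ be a trapped point with $Q=3$ and $y=(3.32,\,1.5,\,0.27)$. All its entries are $O(P\eps^{1/2})$. For $|\omega_z|\le0.1$ we have $3.99<4\sqrt{1-\omega_z^2/4}\le4$. By \eqref{eq:first}, the continuous map
\[
u\longmapsto u^{(1)}-t\,d(u)
\]
therefore sends $D$ into itself. Brouwer's theorem gives $u^{(0)}\in D$ with
\[
u^{(0)}+t\,d(u^{(0)})=u^{(1)}.
\]

\paragraph{The first line search.}
It remains to check that the search from $u^{(0)}$ returns this $t$. Put $q=u^{(1)}-u^{(0)}$, and return to the coordinates $(U,v)$. Then $q_U=O(P)$, and each $q_{v_j}$ lies in $[-4.2\delta,-3.8\delta]$. At $u^{(1)}$ all $y_j$ are positive, so \eqref{eq:grad} gives
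\[
t\,\pg(t)=\gamma\sum_jq_{v_j}+o(1)<0.
\]
The point $u^{(1)}+(2s/\delta)q$ also lies in \eqref{eq:region}, and has all $y_j\in[-9,-4]$. There \eqref{eq:grad} gives
\[
t\,\pg\big(t(1+2s/\delta)\big)=-\tfrac72\gamma\sum_jq_{v_j}+o(1)>0.
\]
Hence $\pg(2t)>0$, and both energy-free searches return $t$ by \eqref{eq:rule}.

Take as input $T_*$ with its lengths scaled by $u^{(0)}$. The initial gradient has entries $g_z\ge\hT_z-3\pi>1$. The first iteration reaches $u^{(1)}$, and $(*)$ gives $\lfloor N/100\rfloor\ge2^{cn}$ further iterations with $\|g\|_\infty>\frac15$.

Finally, round the input lengths to relative accuracy $3^{-n}\eps^3$, and the targets as before. Undoing at most $n$ flips, we see that the lengths of $T_2$ change by factors $1+O(\eps^3)$. So \eqref{eq:grad} and $(*)$ still hold. At the starting point the angles are bounded below, and $g$, $H$ and $H^{-1}$ are bounded by a polynomial in $n$. The first step therefore changes by at most $\eps^2$. This preserves the two slope inequalities, and leaves $u^{(1)}$ trapped with $Q=3+o(1)$. Since $\|Y\|_\infty\le\sqrt n\,\|Y\|_E$, the logarithms of the input lengths are $O(n)$. The rounded input thus has $O(n)$-bit data.
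\end{proof}

\paragraph{Which features of the input are needed?}
The examples do not depend on ties in the Delaunay test or in the line search. All inequalities used are strict, so the behavior persists on an open set of inputs. They do use meshes whose edge lengths span many scales. In Theorem~\ref{th:shape}, the three vertices $a$ have degree proportional to $n$, and a bounded number of target angles grow linearly in $n$. We do not know whether Algorithm~\ref{alg} is polynomial when the input angles are bounded below and the degrees and targets are bounded above. The cycle also relies on the search accepting a step without locating the minimum along the line. The theorems make no claim about exact line search or trust-region methods.

\end{document}
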